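\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\hat}{\widehat}
\newcommand{\bs}{\beta_*}
\newcommand{\df}{\widehat{\mathrm{df}}}
\newcommand{\lcv}{\hat\lambda_{CV}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Variance estimation with the cross-validated lasso:\\ consistency up to the phase transition\\ for Gaussian designs and strong signals}
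\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk estimates for the high-dimensional lasso need an estimate of the noise variance. Simulation studies favor the residual mean square of the cross-validated lasso, and they report that refitted cross-validation breaks down as the signal-to-noise ratio (SNR) grows. We explain both findings for Gaussian noise. For an arbitrary fixed design, we show that at a local minimum of generalized cross-validation on a geometric grid, the error of the residual mean square is determined, up to explicit remainders, by the signal that the selected models omit. We then take a Gaussian design with unknown, well-conditioned covariance, dimension and sparsity proportional to $n$, nonzero coefficients of comparable size, and $\snr\to\infty$. Let $dn$ be the Donoho--Tanner sample size for noiseless recovery. If the number of folds diverges as $o(n/\log n)$, the cross-validated estimator is consistent for every $d<1$, although the lasso itself is inconsistent. With $K$ fixed folds we bound its bias, and we give a variant that is consistent for $d<1-1/K$. When $d>1/2$, refitted cross-validation overestimates the variance by a factor at least of order $\snr$, however the lasso is tuned. For independent covariates we also find the exact bias at every SNR, which shows that the consistency thresholds are sharp in that case.
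\end{abstract}

\section{Introduction}

Consider a response $Y\in\R^n$ and a design matrix $\X\in\R^{n\times p}$ related by
\begin{equation}\label{eq:model}
Y=\X\bs+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),
\end{equation}
where $\bs$ and $\sigma^2>0$ are unknown. The lasso is
\begin{equation}\label{eq:lasso}
\hat\beta(\lambda)\in\argmin_{\beta\in\R^p}\ \frac1n\norm{Y-\X\beta}^2+\lambda\norm{\beta}_1 .
\end{equation}
Let $r_\lambda=Y-\X\hat\beta(\lambda)$ be its residual and $\df(\lambda)$ the rank of the selected columns. Homrighausen and McDonald \cite{HM} propose to estimate the prediction risk, and to choose $\lambda$, with
\begin{equation}\label{eq:sure}
\hat R_\lambda(\hat\sigma^2)=n^{-1}\norm{r_\lambda}^2-\hat\sigma^2+2n^{-1}\hat\sigma^2\,\df(\lambda).
\end{equation}
When $p>n$, the difficult ingredient is $\hat\sigma^2$. Both they and Reid, Tibshirani and Friedman \cite{RTF} recommend, on the evidence of simulations, the residual mean square
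\begin{equation}\label{eq:rms}
\hat\sigma^2(\lambda)=\frac{\norm{r_\lambda}^2}{n-\df(\lambda)}
\end{equation}
at the value of $\lambda$ chosen by cross-validation.

The success of this estimator is puzzling. Formula \eqref{eq:rms} is borrowed from least squares on a fixed model, whereas the lasso both selects and shrinks. Existing guarantees control these two effects by requiring the prediction error of the lasso to vanish. In the simulations, however, the estimator remains useful with $40$ nonzero coefficients and only $200$ observations. There is a second puzzle. Refitted cross-validation \cite{FGH} was designed to remove selection bias, yet in the same simulations it gets worse as the signal gets stronger. The authors of \cite{HM} state that neither they nor \cite{RTF} can explain this carefully. They suggest that half samples may be too small, and that further splits might be a remedy.

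This paper answers both questions. The main idea is that \emph{tuning for prediction makes the shrinkage bias cancel the selection bias}. We make three contributions.
\begin{enumerate}[label=(\arabic*)]
\item We prove a finite-sample form of the cancellation for every fixed design, with tuning by generalized cross-validation.
\item For well-conditioned Gaussian designs with proportional dimension and sparsity and a strong signal, we prove that the cross-validated estimator, with a growing number of folds, is consistent throughout the region where noiseless $\ell_1$ recovery succeeds. We also treat a fixed number of folds.
\item In the same setting, we prove that refitted cross-validation needs twice as many observations, and that unequal splits do not lower this requirement.
\end{enumerate}

Section~\ref{sec:existing} defines the estimators and reviews earlier work. Section~\ref{sec:fixed} treats fixed designs and introduces a variant of the cross-validated estimator. Section~\ref{sec:theory} contains the results for Gaussian designs. Section~\ref{sec:discussion} compares them with published simulations and gives recommendations. All theorems are proved in the appendix.

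\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm or the operator norm. The supports of $\bs$ and $\hat\beta(\lambda)$ are $\S_*$ and $\S(\lambda)$, and $s_*=|\S_*|$. The orthogonal projection onto the span of the columns in $\S(\lambda)$ is $H_\lambda$. A variance estimate whose denominator is not positive is set to $+\infty$. The variable $Z$ is standard normal with density $\varphi$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

\section{Existing variance estimation methods}\label{sec:existing}

\subsection{Three estimators based on cross-validation}

Divide the observations into $K$ folds of equal size. Let $\hat\beta^{(k)}(\lambda)$ solve \eqref{eq:lasso} on the $m=n(1-1/K)$ observations outside fold $k$, with $1/m$ in place of $1/n$. Let $CV(\lambda)$ be the mean squared held-out error, and let $\lcv$ minimize it over a grid $\Lambda$. The first two estimators studied in \cite{HM} are
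\[
\hat\sigma^2_{CV}=\hat\sigma^2(\lcv),\qquad
\hat\sigma^2_{RMLE}=\frac{\norm{(I-H_{\lcv})Y}^2}{n-\df(\lcv)} .
\]

The third is refitted cross-validation, which we define with a least squares refit as in \cite{FGH}. We allow a general split proportion $\pi\in(0,1)$. Run the lasso on $\pi n$ observations, tuned using those observations only, and call the selected set $\hat\S$. Regress the other $(1-\pi)n$ responses on the variables in $\hat\S$. Let $\hat\sigma^2_\pi$ be the residual sum of squares divided by $(1-\pi)n-|\hat\S|$. Then $\hat\sigma^2_{RCV}$ is the average of the two versions of $\hat\sigma^2_{1/2}$ obtained by exchanging the halves. All sample fractions are assumed to give integers.

\subsection{Available theory}

The guarantees for lasso-based residual estimators in \cite{FGH,SZ,CJ,YB} concern regimes in which the lasso predicts consistently, for example $s_*\log(p)/n\to0$. The same is true of the rates for the cross-validated lasso in \cite{CLC}. The analysis of $\hat\sigma^2_{RCV}$ in \cite{FGH} assumes that $\hat\S$ contains $\S_*$. The study \cite{RTF} examines \eqref{eq:rms} for orthogonal designs and calls for a fuller theory of the adaptively tuned estimator.

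When $p$ and $s_*$ are proportional to $n$, there are consistent estimators of $\sigma^2$ built for that regime. Some use the covariance of the design \cite{Dicker,BEM,Bellec}, and another uses higher-order moments \cite{KV}. Our subject is the estimator that is recommended in practice, which uses neither.

The asymptotic risk of the lasso for Gaussian designs is known \cite{BM}. It is also known uniformly over compact ranges of $\lambda$, for independent covariates \cite{MM} and for correlated ones below the phase transition \cite{CMW}. The penalty chosen by cross-validation with independent covariates is studied in \cite{MM,boundary}. The low-noise risk and the best low-noise penalty are described in \cite{DMM,OTH}. We build on these ideas. Because we need the whole path, on both sides of the phase transition, we prove the required description directly in Lemma~\ref{lem:path}. To our knowledge, its consequences for the three estimators above are new.

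The cancellation is already visible in a calculation for orthogonal designs.

\begin{example}\label{ex:soft}
Let $U\sim N(\theta,1)$ be soft-thresholded at level $\alpha$. Write $\mathsf r(\theta,\alpha)$ for the risk and $\mathsf f(\theta,\alpha)=\P(|U|>\alpha)$ for the selection probability. Stein's formula gives $\mathsf r=\E\min(U^2,\alpha^2)+2\mathsf f-1$, so that $\partial_\alpha\mathsf r=2(\alpha\mathsf f+\partial_\alpha\mathsf f)$. Integration by parts gives
\[
\E[(U-\theta)U\one\{|U|\le\alpha\}]=1-\mathsf f+\alpha\,\partial_\alpha\mathsf f .
\]
Combining these,
\begin{equation}\label{eq:soft}
\E\min(U^2,\alpha^2)-(1-\mathsf f)=\mathsf r-\mathsf f
=\frac\alpha2\,\partial_\alpha\mathsf r+\theta\,\E[U\one\{|U|\le\alpha\}].
\end{equation}
Summed over coordinates, the left side is the expected numerator of \eqref{eq:rms} minus the expected denominator. The sum of the first term on the right vanishes at the threshold that minimizes the total risk. The last term is zero for $\theta=0$, is positive otherwise, and tends to zero as $|\theta|\to\infty$. Thus only nonzero coefficients that are small enough to be missed contribute.
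\end{example}

\section{Variance estimation via tuning for prediction}\label{sec:fixed}

Example~\ref{ex:soft} has an analogue for every design. Here we tune by generalized cross-validation,
\[
GCV(\lambda)=\frac{n\norm{r_\lambda}^2}{(n-\df(\lambda))^2},
\]
which does not involve $\sigma^2$. Define
\[
W(\lambda)=\norm{(I-H_\lambda)Y}^2,\qquad M(\lambda)=\ip{(I-H_\lambda)\X\bs}{Y}.
\]
The first quantity is observable. The second depends on the signal through the part that the selected model omits, and it is zero whenever $\S(\lambda)\supseteq\S_*$.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:model} with any fixed $\X$. Fix a grid $\lambda_j=\lambda_0(1+\eta)^j$, $0\le j\le N$, with $\lambda_0>0$ and $0<\eta\le1/2$. For $0<x\le n/16$ put $t=\sqrt{x/n}$ and $\Delta=8tn\sigma^2/\eta$. With probability at least $1-4Ne^{-x}$ the following holds.

Let $\lambda$ be any interior grid point at which $GCV$ is finite and no larger than at its two neighbors. Let $W_+$ and $M_+$ be the averages of $W(\lambda/b)$ and $M(\lambda/b)$ over $b\in[1,1+\eta]$. Let $W_-$ and $M_-$ be the averages over $b\in[1/(1+\eta),1]$. If $W_+,W_->0$, then
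\[
\frac1{1+\eta}\left(1-\frac{M_++\Delta}{W_+}-t\right)
\le\frac{\sigma^2}{\hat\sigma^2(\lambda)}\le
(1+\eta)\left(1-\frac{M_--\Delta}{W_-}+t\right).
\]
\end{theorem}

Up to the remainders, the theorem says that $\sigma^2/\hat\sigma^2(\lambda)=1-M/W$. The prediction error of the lasso does not appear.

\begin{corollary}\label{cor:fixed}
In Theorem~\ref{thm:fixed}, let $p\le\gamma n$, $N\le n$ and $\eta=(\log(n)/n)^{1/4}$. Fix $\nu\in(0,1)$. For large $n$, with probability at least $1-5n^{-2}$,
\[
\left|\sigma^2/\hat\sigma^2(\lambda)-1\right|\le C(\gamma,\nu)\,(\log(n)/n)^{1/4}
\]
at every such local minimum $\lambda$ for which the models selected between its two neighbors contain $\S_*$ and have rank at most $(1-\nu)n$.
\end{corollary}

No compatibility condition is needed, and $s_*$ may be proportional to $n$.

The cancellation occurs at the penalty that is best for the sample being fitted. But $K$-fold cross-validation finds the penalty that is best for $m$ observations, not $n$. This suggests evaluating \eqref{eq:rms} on the training sets themselves:
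\begin{equation}\label{eq:fold}
\hat\sigma^2_{\rm fold}=\frac1K\sum_{k=1}^K\frac{\norm{r^{(k)}_{\lcv}}^2}{m-\df^{(k)}(\lcv)} .
\end{equation}
Here $r^{(k)}_\lambda$ and $\df^{(k)}(\lambda)$ are the training residual and the degrees of freedom of $\hat\beta^{(k)}(\lambda)$. Cross-validation has already computed all of these fits.

\section{Theoretical analysis for Gaussian designs}\label{sec:theory}

We now consider a sequence of problems indexed by $n$, in which the rows of $\X$ have covariance $\Sigma$. Put $\snr=\bs^\top\Sigma\bs/\sigma^2$. For $g\sim N(0,I_p)$ and $\alpha\ge0$ define
\begin{equation}\label{eq:D}
D(\alpha)=\E\dist^2\!\big(g,\ \alpha\,\Sigma^{-1/2}\partial\norm{\bs}_1\big),\qquad
D_*=D(\alpha_*)=\min_{\alpha\ge0}D(\alpha),
\end{equation}
where $\partial$ denotes the subdifferential. This depends only on $\Sigma$ and the signs of $\bs$. To first order, $D_*$ is the sample size at which noiseless $\ell_1$ minimization starts to recover $\bs$ \cite{DT,ALMT}. For $\Sigma=I$,
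\[
D(\alpha)=s_*(1+\alpha^2)+(p-s_*)\,\E(|Z|-\alpha)_+^2 .
\]

We use four conditions.
\begin{enumerate}[align=left,label=\textbf{Condition \arabic*.}]
\item Model \eqref{eq:model} holds. The rows of $\X$ are i.i.d.\ $N(0,\Sigma)$ and independent of $\epsilon$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$. Also $p/n\to\gamma\in(1,\infty)$ and $\log(1+\snr)=O(n)$.
\item The grid $\Lambda\subset(0,\infty)$ is deterministic and has size at most polynomial in $n$. Every open interval in $(0,\infty)$ meets $\sqrt n\Lambda/\sigma$ for large $n$. Either $K\ge2$ is fixed, or $K\to\infty$ with $K=o(n/\log n)$. We write $\mu=\lim(1-1/K)$.
\item $s_*/n\to\varrho>0$ and $D_*/n\to d$.
\item $\snr\to\infty$, and
$\displaystyle\lim_{x\downarrow0}\limsup_n\ s_*^{-1}\#\{j\in\S_*:\beta_{*j}^2\le x\norm{\bs}^2/s_*\}=0$.
\end{enumerate}

The grid may contain arbitrarily small and large penalties. For example, $\{(1+1/n)^j:|j|\le n^2\}$ satisfies Condition~2 whenever $|\log\sigma|\le n/2$. Condition~4 allows $\snr$ to diverge arbitrarily slowly. Its second part holds almost surely if the nonzero coefficients are a common multiple of i.i.d.\ Laplace variables, as in \cite{HM}. Almost sure statements below hold however the problems for different $n$ are placed on one probability space.

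\subsection{The cross-validated estimator}

\begin{theorem}\label{thm:cv}
Assume Conditions 1--4 and $d<\mu$. Let
\[
\rho=\frac1\mu\sqrt{\frac{\mu-d}{1-d}} .
\]
The following hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item $\hat\sigma^2_{\rm fold}/\sigma^2\to1$.
\item Every limit point of $\hat\sigma^2_{CV}/\sigma^2$ lies in the closed interval with endpoints $1$ and $\rho$. The value $1$ is a limit point only if $\rho=1$.
\item If $K\to\infty$, then $\hat\sigma^2_{CV}/\sigma^2\to1$, while
\[
\frac{\df(\lcv)}n\to d,\qquad
\frac{\norm{\Sigma^{1/2}(\hat\beta(\lcv)-\bs)}^2}{\sigma^2}\to\frac d{1-d}>0 .
\]
\item $\limsup\hat\sigma^2_{RMLE}/\hat\sigma^2_{CV}\le1-c$ for some $c=c(\gamma,\kappa,\varrho)>0$.
\end{enumerate}
\end{theorem}

By (c), the variance estimate can be consistent while the excess prediction error is an arbitrarily large multiple of $\sigma^2$. By (d), $\hat\sigma^2_{RMLE}$ is then biased downward: removing the shrinkage destroys the cancellation.

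For fixed $K$, the asymptotic bias of $\hat\sigma^2_{CV}$ is positive, zero or negative according as $d$ is below, equal to or above $(K-1)/(2K-1)$. With $K=10$, the limit points lie in $[0.993,1.055]$ for all $d\le0.5$, and in $[0.907,1.055]$ for all $d\le0.7$. These bounds do not depend on $\Sigma$ or $\gamma$.

The theorem justifies the plug-in rule \eqref{eq:sure} in this regime. Let $L_\lambda=n^{-1}\norm{\X(\hat\beta(\lambda)-\bs)}^2$.

\begin{corollary}\label{cor:sure}
Under the assumptions of Theorem~\ref{thm:cv}, let $\hat\sigma^2=\hat\sigma^2_{\rm fold}$, or let $\hat\sigma^2=\hat\sigma^2_{CV}$ with $K\to\infty$. Then almost surely
\[
\max_{\lambda\in\Lambda}\frac{|\hat R_\lambda(\hat\sigma^2)-L_\lambda|}{\sigma^2+L_\lambda}\to0,
\]
and any minimizer $\hat\lambda$ of $\hat R_\lambda(\hat\sigma^2)$ over $\Lambda$ satisfies $L_{\hat\lambda}\le\min_{\lambda\in\Lambda}L_\lambda+o(\sigma^2)$.
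\end{corollary}

\subsection{Refitted cross-validation}

\begin{theorem}\label{thm:rcv}
Assume Conditions 1--4 and fix $\pi\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Let $d>\pi$. There is $c>0$ such that, almost surely for large $n$, the lasso fitted to $\pi n$ observations omits at least $cn$ variables of $\S_*$ at every $\lambda>0$. Consequently, for every tuning rule,
\[
\lim_{\delta\downarrow0}\liminf_n\P\big(\hat\sigma^2_\pi\ge\delta\,\snr\,\sigma^2\big)=1 .
\]
\item Let $\pi\le1/2$ and $d<\mu\pi$, and tune by $K$-fold cross-validation. Then $\hat\sigma^2_\pi/\sigma^2$ is bounded in probability. If $\Sigma=I$, it converges to $1$ in probability.
\item Let $1-\pi<d<\pi$, and tune by $K$-fold cross-validation with $K\to\infty$. Then $|\hat\S|/n\to d$ almost surely, so the refit eventually has no residual degrees of freedom.
\end{enumerate}
With $\pi=1/2$, the conclusions about $\hat\sigma^2_\pi$ in (a) and (b) also hold for $\hat\sigma^2_{RCV}$.
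\end{theorem}

This answers the question raised in \cite{HM}. Take $K\to\infty$ and $1/2<d<1$. The full sample is then large enough for noiseless recovery, but a half sample is not. The half-sample lasso omits a fixed fraction of the signal however small the noise is, and the refit counts that fraction as noise. So $\hat\sigma^2_{RCV}/\sigma^2$ diverges while $\hat\sigma^2_{CV}/\sigma^2\to1$.

Splitting differently does not help in this range. If $\pi<d$, the selection sample is too small, by (a). If $\pi>d$, the refitting sample is too small, by (c). For $\Sigma=I$, the limited power of the lasso above the phase transition is known \cite{SBC}. Part (a) gives it for correlated designs and the entire path.

\subsection{Arbitrary signal-to-noise ratio and sharpness}

For independent covariates we can also treat weak signals. Let $\Theta$ be a random variable with $0<\E\Theta^2<\infty$. With $\mathsf r$ as in Example~\ref{ex:soft}, put $\bar R(t,\alpha)=\gamma\,\E\,\mathsf r(\Theta/t,\alpha)$ and
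\[
d_\Theta=\gamma\min_{\alpha\ge0}\left\{\P(\Theta\ne0)(1+\alpha^2)+\P(\Theta=0)\,\E(|Z|-\alpha)_+^2\right\}.
\]
This equals $d$ when $\Sigma=I$ and $s_*/p\to\P(\Theta\ne0)$.

\begin{theorem}\label{thm:exact}
Assume Conditions 1 and 2, with $\Sigma=I$ and $\sigma$ fixed. Suppose the empirical distribution of the entries of $\sqrt n\bs$ converges to the law of $\Theta$, weakly and in second moment. There is a unique pair $(t_\circ,\alpha_\circ)\in(0,\infty)^2$ with
\[
\mu-\sigma^2/t_\circ^2=\bar R(t_\circ,\alpha_\circ)=\min_\alpha\bar R(t_\circ,\alpha).
\]
Almost surely $\hat\sigma^2_{\rm fold}\to\sigma^2+B(\sigma)$, where
\[
B(\sigma)=\gamma\,\E\big[\Theta(\Theta+t_\circ Z)\one\{|\Theta+t_\circ Z|\le\alpha_\circ t_\circ\}\big]>0 .
\]
If $K\to\infty$, then $\hat\sigma^2_{CV}$ has the same limit. As $\sigma\downarrow0$, we have $B(\sigma)/\sigma^2\to0$ if $d_\Theta<\mu$, whereas $B(\sigma)$ tends to a positive limit if $d_\Theta>\mu$.
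\end{theorem}

Above the threshold, the relative bias is therefore asymptotically proportional to $\snr$. So for $\Sigma=I$ the threshold $\mu$ in Theorem~\ref{thm:cv}(a) and (c) cannot be raised.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:sim} places the high-SNR, weakly correlated simulations of \cite{HM} on the scale of $d$. The refitted estimator fails in exactly the two settings with $d>1/2$. The last row has $d>0.9$ and so lies outside Theorem~\ref{thm:cv} for ten folds. Since $n=200$, the table is only an illustration of the asymptotic results.

\begin{table}[h]
\centering
\caption{Root mean squared errors of plug-in risk estimates reported in \cite[Table 2]{HM}, for $n=200$, $\snr=10$ and autoregressive correlation $0.1$. We computed $D_*/n$ from \eqref{eq:D} with $\Sigma=I$.}\label{tab:sim}
\begin{tabular}{@{}cccccc@{}}
\toprule
$s_*$ & $p$ & $D_*/n$ & with $\hat\sigma^2_{CV}$ & with $\hat\sigma^2_{RMLE}$ & with $\hat\sigma^2_{RCV}$\\
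\midrule
8 & 400 & 0.21 & 0.112 & 0.107 & 0.115\\
8 & 1500 & 0.28 & 0.103 & 0.111 & 0.099\\
40 & 400 & 0.66 & 0.160 & 0.227 & 0.465\\
40 & 1500 & 0.97 & 0.192 & 0.313 & 0.831\\
\bottomrule
\end{tabular}
\end{table}

The results of Section~\ref{sec:theory} give limits but not rates. They do not cover leave-one-out cross-validation, non-Gaussian data, $p/n\to\infty$, or the boundary values of $d$. Sharpness in Theorem~\ref{thm:cv} and consistency in Theorem~\ref{thm:rcv}(b) are proved only for $\Sigma=I$.

\subsection{Overall recommendations}

The theory supports the use of the residual mean square of the cross-validated lasso. The residuals should be left shrunken, and the penalty should be the minimizer of the cross-validation curve. With a small number of folds, $\hat\sigma^2_{\rm fold}$ removes the remaining strong-signal bias at no extra cost. Refitted cross-validation with the lasso should be avoided when the cross-validated model on the full sample has more than about $n/2$ variables, since by Theorem~\ref{thm:cv}(c) that model size estimates $D_*$. When many coefficients are too weak to be selected, Theorem~\ref{thm:exact} shows that the residual mean square can overestimate $\sigma^2$, and the estimators of \cite{Dicker,BEM,Bellec,KV} deserve consideration.

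\appendix
\section{Proofs of the theorems and supporting results}

We use two published results, besides standard Gaussian concentration and singular value bounds.

\emph{Lasso geometry} \cite{TT}. On $m$ observations, $r_\lambda$ is the projection of $Y$ onto the polyhedron $\{u:\norm{\X^\top u}_\infty\le\ell\}$, where $\ell=m\lambda/2$. For each $\lambda$ and almost every $Y$, the Jacobian of this projection is $I-H_\lambda$, whichever lasso solution is used.

\emph{Gordon's inequality} \cite{Gordon}, in the form of \cite[Theorem 3]{TOH}. Let the matrix $\Gamma$ and the vectors $g_1,g_2$ have independent standard normal entries. If $x$ and $y$ range over compact sets and $\psi$ is continuous, then for every real $c$,
\begin{equation}\label{eq:gordon}
\P\Big(\min_x\max_y\,\{y^\top\Gamma x+\psi(x,y)\}<c\Big)
\le2\,\P\Big(\min_x\max_y\,\{\norm x g_1^\top y+\norm y g_2^\top x+\psi(x,y)\}\le c\Big).
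\end{equation}
The minimum may include an extra variable $w$ that ranges over a compact set and enters only $\psi$. To see this, append $\delta w$ to $x$ and let $\delta\downarrow0$.

\subsection{Supporting lemmas}

The first lemma is an exponential counterpart of the second-order Stein formula \cite{BZ}. It follows from the classical Gaussian change of variables.

\begin{lemma}\label{lem:stein}
Let $f:\R^n\to\R^n$ be piecewise affine and $2$-Lipschitz, with symmetric Jacobian. Let $t=\sqrt{x/n}\in(0,1/4]$. Under \eqref{eq:model} with $\X$ fixed, with probability at least $1-2e^{-x}$,
\[
|\ip\epsilon{f(Y)}-\sigma^2\dv f(Y)|\le t\big(5n\sigma^2+\norm{f(Y)}^2/2\big).
\]
\end{lemma}

\begin{proof}
By scaling take $\sigma=1$. The map $e\mapsto e\pm tf(\X\bs+e)$ is a bi-Lipschitz bijection of $\R^n$. Changing variables in the integral of the Gaussian density gives
\[
\E\Big[\det(I\pm t\nabla f)\exp\big(\mp t\ip\epsilon f-t^2\norm f^2/2\big)\Big]=1 .
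\]
Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the determinant is at least $\exp(\pm t\dv f-4nt^2)$. Apply Markov's inequality for each sign and use $x/t=tn$.
\end{proof}

The next lemma collects properties of $D$; compare \cite[Lemma 8.1]{OTH}. Let $h_0$ be $g$ minus its projection onto $\alpha\Sigma^{-1/2}\partial\norm\bs_1$, so that $D(\alpha)=\E\norm{h_0}^2$.

\begin{lemma}\label{lem:D}
Under Condition 1, $D(\alpha)-s_*\alpha^2/\kappa$ is convex and $D(\alpha)-\kappa p\alpha^2$ is concave. Moreover,
\[
\E\ip g{h_0}=D(\alpha)-\frac\alpha2D'(\alpha),\qquad D(\alpha)\ge \frac{s_*\alpha^2}\kappa,\qquad \sqrt{D(\alpha)}\ge\sqrt p\,(1-\alpha\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
We have $\norm{h_0}^2=\min_w\norm{g-\Sigma^{-1/2}w}^2$, subject to $w_j=\alpha\sign(\beta_{*j})$ on $\S_*$ and $|w_j|\le\alpha$ elsewhere. These constraints are jointly convex in $(\alpha,w)$. The objective stays convex after subtracting $\norm{w_{\S_*}}^2/\kappa=s_*\alpha^2/\kappa$. This proves the convexity claim.

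Writing $w=\alpha z$ with $z\in\partial\norm\bs_1$ shows that $\norm{h_0}^2-\kappa p\alpha^2$ is a minimum of concave functions of $\alpha$. This proves the concavity claim. It follows that $\norm{h_0}^2$ is differentiable in $\alpha$, and the envelope theorem gives the derivative $-2\ip{h_0}{g-h_0}/\alpha$. Taking expectations gives the identity.

The two bounds follow from $\norm{h_0}^2\ge\kappa^{-1}\norm{(\Sigma^{1/2}g-w)_{\S_*}}^2$ and $\norm g\le\norm{h_0}+\alpha\sqrt{\kappa p}$.
\end{proof}

We next describe the whole lasso path. A \emph{training set} is the full sample, a fold complement, or the selection sample of Theorem~\ref{thm:rcv}. In Lemmas~\ref{lem:path} and~\ref{lem:strong}, $m$ denotes its size, and all lasso quantities refer to it. Write $\X=G\Sigma^{1/2}$ and $\epsilon=\sigma\xi$. Almost surely $r_\lambda\ne0$ for all $\lambda>0$, and $\df(\lambda)=|\S(\lambda)|$. Define
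\[
\tau_\lambda^2=\frac{\sigma^2+\norm{\Sigma^{1/2}(\hat\beta(\lambda)-\bs)}^2}m,\qquad
\alpha_\lambda=\frac\ell{\norm{r_\lambda}},\qquad
u_\lambda=\frac{r_\lambda}{\norm{r_\lambda}},\qquad
z_\lambda=\frac{\X^\top u_\lambda}{\alpha_\lambda}.
\]
Thus $m\tau_\lambda^2$ is the out-of-sample prediction error, and $z_\lambda\in\partial\norm{\hat\beta(\lambda)}_1$.

Put $a=(1-\gamma^{-1/2})/(2\sqrt\kappa)$. Almost surely for large $n$, in every training set, the singular values of $\X$ lie in $[a\sqrt p,\sqrt{5\kappa p}]$ and $\norm\xi^2\le2n$. Then for every $\lambda>0$,
\begin{equation}\label{eq:apriori}
\alpha_\lambda\ge a,\qquad \alpha_\lambda^2|\S(\lambda)|\le5\kappa p,\qquad \norm{\hat\beta(\lambda)}_1\le\norm\bs_1+C\sigma\sqrt n .
\end{equation}
The first two bounds use $|\S(\lambda)|\le\norm{z_\lambda}^2\le p$. The third follows by comparing the lasso objective with its value at the interpolator $\bs+\X^+\epsilon$.

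We compare the path with a Gaussian sequence model. For $\tau,\alpha>0$, $h\in\R^p$ and $z\in[-1,1]^p$, let
\[
\phi_\tau(h)=\norm{\bs/\tau+\Sigma^{-1/2}h}_1-\norm{\bs/\tau}_1,\qquad
Q_\tau(z)=(\norm\bs_1-z^\top\bs)/\tau\ge0 .
\]
Since $\phi_\tau(h)=\max_z\{z^\top\Sigma^{-1/2}h-Q_\tau(z)\}$, the minimax theorem gives
\begin{equation}\label{eq:Psi}
\Psi(g):=\max_h\Big\{g^\top h-\tfrac12\norm h^2-\alpha\phi_\tau(h)\Big\}
=\min_z\Big\{\tfrac12\norm{g-\alpha\Sigma^{-1/2}z}^2+\alpha Q_\tau(z)\Big\}.
\end{equation}
The optimizers satisfy $\hat h=g-\alpha\Sigma^{-1/2}\hat z$. Put $R(\tau,\alpha)=\E\norm{\hat h}^2$ and $F(\tau,\alpha)=\E\ip g{\hat h}$.

Given a point of the path, let $\tau$ be $\tau_\lambda$ rounded up to the net $\{\sigma m^{-1/2}(1+1/n)^j:j\ge0\}$. Let $\alpha$ be $\alpha_\lambda$ rounded down to the net $\{a+j/n:j\ge0\}$. Set $h_\lambda=\Sigma^{1/2}(\hat\beta(\lambda)-\bs)/\tau$.

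\begin{lemma}\label{lem:path}
Assume Conditions 1 and 2 and fix $A>a$. Let $f:\R^p\to\R$ be a deterministic $1$-Lipschitz function, which may depend on $(n,\tau,\alpha)$. Almost surely the following hold, uniformly over training sets and over the stated ranges.
\begin{enumerate}[label=(\roman*)]
\item For all $\lambda>0$ and $\alpha'\in[a,A]$,
\[
\norm{r_\lambda}+\alpha'\big(\norm{\hat\beta(\lambda)}_1-\norm\bs_1\big)\ge\tfrac12\tau\,\big(m-D(\alpha')-o(n)\big).
\]
\item For all $\lambda>0$ with $\alpha_\lambda\le A$,
\begin{equation}\label{eq:SE}
\sigma^2/\tau^2=m-R(\tau,\alpha)+o(n),\qquad \norm{r_\lambda}/\tau=m-F(\tau,\alpha)+o(n).
\end{equation}
Also $f(h_\lambda)=\E f(\hat h)+o(\sqrt n)$ and $f(z_\lambda)=\E f(\hat z)+o(\sqrt n)$.
\item If in addition $\lambda\in\Lambda$ and $\tau_\lambda\le A\sigma/\sqrt n$, then $m-\df(\lambda)=\norm{r_\lambda}/\tau+o(n)$.
\end{enumerate}
\end{lemma}

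\begin{proof}
We prove a uniform lower bound for a primal objective, in the spirit of \cite{ZKSS}, and a matching upper bound for its dual. The two objectives agree on the path, so both bounds are nearly attained there. Strong convexity then locates the optimizers, as in \cite{MM,CMW}.

Fix $\delta>0$ and a net point $(\tau,\alpha)$ with $\alpha\le A$. Put
\[
\varsigma=\sigma/\tau\le\sqrt m,\qquad V=\tfrac12(m+\varsigma^2)-\E\Psi(g).
\]
The maps $g\mapsto\hat h$, $g\mapsto g-\hat h$ and $g\mapsto\sqrt{2\Psi(g)}$ are $1$-Lipschitz. Both $\norm{\hat h}$ and $\sqrt{2\Psi(g)}$ are at most $\norm g+A\sqrt{\kappa p}$. Let $g_0\sim N(0,1)$ and $g_1\sim N(0,I_m)$ be independent of each other and of $g$. By Gaussian concentration, each of
\begin{equation}\label{eq:small}
|\Psi-\E\Psi|,\quad (f(\hat h)-\E f(\hat h))^2,\quad (f(\hat z)-\E f(\hat z))^2,\quad g_0^2,\quad \big|\norm{g_1}^2-m\big|
\end{equation}
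is less than any prescribed multiple of $n$, except with probability $Ce^{-cn}$. The constants are uniform over the net.

\emph{Primal bound.} We claim that, except with probability $Ce^{-cn}$, every $h$ with $m-2\le\varsigma^2+\norm h^2\le m$ satisfies
\begin{equation}\label{eq:primal}
\norm{\varsigma\xi-Gh}+\alpha\phi_\tau(h)\ge V+\tfrac14\big(f(h)-\E f(\hat h)\big)^2-\delta n .
\end{equation}
Apply \eqref{eq:gordon} with $\Gamma=[\xi,-G]$, $x=(\varsigma,h)$ and $\norm y=1$. It then suffices to prove the strict inequality with $\norm{\varsigma\xi-Gh}$ replaced by $\norm x\norm{g_1}-g_0\varsigma-g^\top h$. Strong concavity in \eqref{eq:Psi} gives
\[
-g^\top h+\alpha\phi_\tau(h)\ge-\Psi(g)-\tfrac12\norm h^2+\tfrac12\norm{h-\hat h}^2 .
\]
Also $\frac12\norm{h-\hat h}^2\ge\frac14(f(h)-\E f(\hat h))^2-\frac12(f(\hat h)-\E f(\hat h))^2$. Since $m-\frac12\norm h^2\ge\frac12(m+\varsigma^2)$, the claim follows from \eqref{eq:small}.

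\emph{Dual bound.} We claim that, except with probability $Ce^{-cn}$, every unit vector $u$ and every $z\in[-1,1]^p$ with $\norm{G^\top u-\alpha\Sigma^{-1/2}z}<1$ satisfy
\begin{equation}\label{eq:dual}
\varsigma w_0-\alpha Q_\tau(z)<V-\tfrac14(w_0-\varsigma)^2-\frac{\alpha^2}{4\kappa}\big(f(z)-\E f(\hat z)\big)^2+\delta n,
\end{equation}
where $w_0=\xi^\top u$. Let $\mathcal W$ be the compact set of vectors $w=(w_0,\alpha\Sigma^{-1/2}z)$, with $|w_0|\le n$ and $z\in[-1,1]^p$, for which \eqref{eq:dual} fails. We may assume that it is nonempty and that $\norm\xi\le n$. Apply \eqref{eq:gordon} with $c=1$ to
\[
\min_{\norm u=1,\,w\in\mathcal W}\ \max_{\norm y=1}\ y^\top\big([\xi,G]^\top u-w\big).
\]
It then suffices to show that $\dist((g_0,g),\mathcal W)>\norm{g_1}+1$ with the required probability. Expanding a square, and using strong convexity in \eqref{eq:Psi},
\begin{align*}
\tfrac12(w_0-g_0)^2&\ge\varsigma w_0-\tfrac12\varsigma^2+\tfrac14(w_0-\varsigma)^2-\varsigma g_0-\tfrac12g_0^2,\\
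\tfrac12\norm{g-\alpha\Sigma^{-1/2}z}^2&\ge\Psi(g)-\alpha Q_\tau(z)+\frac{\alpha^2}{2\kappa}\norm{z-\hat z}^2 .
\end{align*}
Add these, and use the failure of \eqref{eq:dual} together with \eqref{eq:small}. This gives $\dist^2((g_0,g),\mathcal W)\ge m+\delta n$, which proves the claim.

\emph{The path.} By \eqref{eq:apriori} and Condition 1, only $O(n^3)$ net points can occur. By the Borel--Cantelli lemma, \eqref{eq:primal} and \eqref{eq:dual} eventually hold at all of them, for all training sets. This is true for every rational $\delta>0$.

The vector $h_\lambda$ is admissible in \eqref{eq:primal}, and $\varsigma\xi-Gh_\lambda=r_\lambda/\tau$. Restricting the minimum in \eqref{eq:Psi} to $z\in\partial\norm\bs_1$ shows that $\E\Psi\le D(\alpha)/2$. This proves (i), because rounding $\alpha'$ changes $\alpha'\phi_\tau(h_\lambda)$ and $D(\alpha')$ by $O(1)$.

For (ii), the optimality conditions give $G^\top u_\lambda=\alpha_\lambda\Sigma^{-1/2}z_\lambda$ and $z_\lambda^\top\Sigma^{-1/2}h_\lambda=\phi_\tau(h_\lambda)+Q_\tau(z_\lambda)$. Hence
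\[
\norm{r_\lambda}/\tau+\alpha_\lambda\phi_\tau(h_\lambda)=\varsigma\,\xi^\top u_\lambda-\alpha_\lambda Q_\tau(z_\lambda).
\]
Both $\phi_\tau(h_\lambda)$ and $Q_\tau(z_\lambda)$ are $O(n)$, so replacing $\alpha_\lambda$ by $\alpha$ costs $O(1)$. The pair $(u_\lambda,z_\lambda)$ is admissible in \eqref{eq:dual} for large $n$. Comparing \eqref{eq:primal} with \eqref{eq:dual} now gives both claims about $f$, and also
\[
\xi^\top u_\lambda=\varsigma+o(\sqrt n),\qquad \norm{r_\lambda}/\tau+\alpha\phi_\tau(h_\lambda)=V+o(n).
\]
Taking $f=\norm\cdot$ gives the first equation in \eqref{eq:SE}. Taking $f=\phi_\tau/\sqrt{\kappa p}$, and using $\E\Psi=F-R/2-\alpha\E\phi_\tau(\hat h)$, gives
\[
\norm{r_\lambda}/\tau=\tfrac12(m+\varsigma^2+R)-F+o(n)=m-F+o(n).
\]

For (iii), we have $\norm{r_\lambda}=O(\sigma\sqrt n)$ by \eqref{eq:SE}. Therefore
\[
\ip\epsilon{r_\lambda}=\sigma\norm{r_\lambda}\,\xi^\top u_\lambda=\sigma^2\big(\norm{r_\lambda}/\tau+o(n)\big).
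\]
Conditionally on $\X$, apply Lemma~\ref{lem:stein} with $x=\sqrt n$ to the residual map, whose divergence is $m-\df(\lambda)$. A union bound over $\Lambda$ and the training sets completes the proof.
\end{proof}

For strong signals, these equations reduce to the single convex function $D$.

\begin{lemma}\label{lem:strong}
Assume Conditions 1--4, and consider training sets of size $m$ with $\liminf(m-D_*)/n>0$. Put $\lambda_m^*=2\alpha_*\sigma\sqrt{m-D_*}/m$. Then $\alpha_*$ is bounded away from $0$ and $\infty$. Almost surely, for every sequence of such training sets and every sequence $\lambda\in\Lambda$:
\begin{enumerate}[label=(\roman*)]
\item If $\limsup\tau_\lambda^2(m-D_*)/\sigma^2\le1$, then $\lambda/\lambda_m^*\to1$.
\item If $\lambda/\lambda_m^*\to\rho\in(0,2)$, then $\tau_\lambda=O(\sigma/\sqrt n)$, $\alpha_\lambda=O(1)$, and eventually $s_*/2\le\df(\lambda)\le m-cn$. The limit points of $\hat\sigma^2(\lambda)/\sigma^2$ lie between $1$ and $\rho$, and one of them equals $1$ only if $\rho=1$.
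\item If $\lambda/\lambda_m^*\to1$, then $\tau_\lambda^2(m-D_*)/\sigma^2\to1$ and $\df(\lambda)=D_*+o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eventually $D_*<n$, so Lemma~\ref{lem:D} gives $a\le\alpha_*\le C$. The same lemma shows that
\begin{equation}\label{eq:equiv}
D(\alpha)=D_*+o(n)\iff\alpha-\alpha_*\to0\iff D'(\alpha)=o(n).
\end{equation}

\emph{Step 1: sequences with $\tau_\lambda=O(\sigma/\sqrt n)$.} By Condition 4, there is $T_n\to\infty$ such that the number $N_n$ of indices $j\in\S_*$ with $|\beta_{*j}|\le T_n\sigma/\sqrt n$ is $o(n)$. Since $\norm{\hat\beta(\lambda)-\bs}=O(\sigma)$, the lasso omits at most $N_n+O(n/T_n^2)$ true variables. So $|\S(\lambda)|\ge s_*/2$ eventually, and $\alpha_\lambda=O(1)$ by \eqref{eq:apriori}.

Let $\phi_0(h)=\max_{z\in\partial\norm\bs_1}z^\top\Sigma^{-1/2}h$. With $e=\Sigma^{-1/2}h$,
\[
0\le\phi_\tau(h)-\phi_0(h)\le2\sum_{j\in\S_*}\big(|e_j|-|\beta_{*j}|/\tau\big)_+\le2\sqrt{N_n}\,\norm e+C\norm e^2/T_n .
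\]
If $\phi_0$ replaces $\phi_\tau$ in \eqref{eq:Psi}, the maximizer is $h_0$. Adding the strong concavity inequalities for the two problems gives $\norm{\hat h-h_0}^2\le\alpha(\phi_\tau-\phi_0)(h_0)$. The right side has expectation $o(n)$. Therefore $R=D(\alpha)+o(n)$ and $F=D(\alpha)-\alpha D'(\alpha)/2+o(n)$.

By \eqref{eq:SE}, $m-D(\alpha)\ge cn$. Define
\[
v=1+\frac{\alpha D'(\alpha)}{2(m-D(\alpha))},\qquad \psi(\alpha)=\alpha\sqrt{m-D(\alpha)} .
\]
Equations \eqref{eq:SE} and the relation $m\lambda/2=\alpha_\lambda\norm{r_\lambda}$ become
\begin{equation}\label{eq:reduced}
\frac{\sigma^2}{\tau^2}=m-D(\alpha)+o(n),\qquad
\frac{\tau\norm{r_\lambda}}{\sigma^2}=v+o(1),\qquad
\frac\lambda{\lambda_m^*}=v\,\frac{\psi(\alpha)}{\psi(\alpha_*)}+o(1).
\end{equation}
Under the hypothesis of (i), the first equation forces $D(\alpha)=D_*+o(n)$. Then \eqref{eq:equiv} and the third equation prove (i).

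\emph{Step 2: the hypothesis of (ii) implies $\tau_\lambda=O(\sigma/\sqrt n)$.} Here $\ell=O(\sigma\sqrt n)$. Comparing the lasso objective at $\hat\beta(\lambda)$ and at $\bs$ gives
\[
\norm{r_\lambda}^2\le\norm\epsilon^2+2\ell\norm{\hat\beta(\lambda)-\bs}_1\le Cn\sigma^2+C\sigma\sqrt n\cdot n\tau .
\]
Lemma~\ref{lem:path}(i) with $\alpha'=\alpha_*$, together with \eqref{eq:apriori}, gives $cn\tau\le\norm{r_\lambda}+C\sigma\sqrt n$. These two inequalities imply $n\tau\le C\sigma\sqrt n$.

So Step 1 applies. Moreover $\norm{r_\lambda}=\ell/\alpha_\lambda\ge c\sigma\sqrt n$. Lemma~\ref{lem:path}(iii) then gives $m-\df(\lambda)\ge cn$ and
\[
\hat\sigma^2(\lambda)/\sigma^2=(1+o(1))\,\tau\norm{r_\lambda}/\sigma^2=v+o(1).
\]

\emph{Step 3: the limit points of $v$.} Pass to a subsequence on which $v\to v_\infty$ and either $\alpha\le\alpha_*$ throughout or $\alpha>\alpha_*$ throughout. In the first case $v\le1$ and $\psi(\alpha)\le\psi(\alpha_*)$, so $\rho\le v_\infty\le1$ by \eqref{eq:reduced}.

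In the second case $v\ge1$. Put $q=\alpha_*/\alpha<1$. Convexity gives $D(\alpha)-D_*\le(1-q)\alpha D'(\alpha)$, so
\[
\frac{\psi(\alpha_*)^2}{\psi(\alpha)^2}\le q^2\big(1+2(v-1)(1-q)\big)\le\max(1,v-1)\,q^2(3-2q)\le\max(1,v-1).
\]
If $v_\infty>2$, this would give $\rho\ge v_\infty/\sqrt{v_\infty-1}\ge2$, which is excluded. Hence $v_\infty\le2$ and $1\le v_\infty\le\rho$.

Finally, $v_\infty=1$ means that $D'(\alpha)=o(n)$. By \eqref{eq:equiv} and \eqref{eq:reduced} this forces $\rho=1$, which completes (ii). If $\rho=1$, then $v\to1$, and (iii) follows from \eqref{eq:equiv}, \eqref{eq:reduced} and Lemma~\ref{lem:path}(iii).
\end{proof}

\begin{lemma}\label{lem:cv}
Assume Conditions 1 and 2, and write $\tau_{k,\lambda}$ for $\tau_\lambda$ on the complement of fold $k$. Almost surely, for every sequence $\lambda\in\Lambda$,
\[
\min_k\tau_{k,\lcv}\le(1+o(1))\max_k\tau_{k,\lambda}.
\]
\end{lemma}

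\begin{proof}
Given the training set, the held-out mean squared error on fold $k$ is distributed as $m\tau_{k,\lambda}^2\,\chi^2_{n/K}/(n/K)$. Since $n/(K\log n)\to\infty$, a union bound over folds and grid points shows that $CV(\lambda)=(1+o(1))K^{-1}\sum_km\tau_{k,\lambda}^2$ uniformly on $\Lambda$, almost surely. Now use $CV(\lcv)\le CV(\lambda)$.
\end{proof}

\subsection{Fixed designs}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We rescale the response instead of the penalty. A related scaling identity, in expectation, underlies the degrees of freedom formula in \cite{MH}.

Fix an interior grid point $\lambda$ and let $\Pi$ be its residual map. Then $\Pi(bY)=b\,r_{\lambda/b}$ for $b>0$. This is Lipschitz in $b$. By Fubini's theorem, almost surely its derivative is $(I-H_{\lambda/b})Y$ for almost every $b$. Its inner product with that derivative is $bW(\lambda/b)$, because the fitted vector lies in the range of $H_{\lambda/b}$.

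For $q\in\{1+\eta,1/(1+\eta)\}$ put $f(y)=\Pi(qy)-\Pi(y)$. With $W$ and $M$ evaluated at $\lambda/b$,
\begin{equation}\label{eq:scale}
\begin{gathered}
\ip\epsilon{f(Y)}=\int_1^q(W-M)\,db,\qquad
\norm{\Pi(qY)}^2-\norm{\Pi(Y)}^2=2\int_1^qbW\,db,\\
\norm{f(Y)}^2\le\eta\,\Big|\int_1^qW\,db\Big| .
\end{gathered}
\end{equation}
Let $k=n-\df(\lambda)$ and $k'=n-\df(\lambda/q)$. The Jacobian of $f$ is symmetric, has eigenvalues in $[-1,3/2]$, and has trace $qk'-k$. So Lemma~\ref{lem:stein} applies. With probability at least $1-4Ne^{-x}$, its conclusion holds for all pairs $(\lambda,q)$.

Now suppose $GCV(\lambda)\le GCV(\lambda/q)$. This says that $qk'\le k\norm{\Pi(qY)}/\norm{\Pi(Y)}$. Write $\zeta=\sigma^2/\hat\sigma^2(\lambda)=\sigma^2k/\norm{\Pi(Y)}^2$. Using $u-1\le(u^2-1)/2$,
\[
\sigma^2(qk'-k)\le\frac\zeta2\big(\norm{\Pi(qY)}^2-\norm{\Pi(Y)}^2\big)=\zeta\int_1^qbW\,db .
\]
Combining this with Lemma~\ref{lem:stein} and \eqref{eq:scale},
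\[
\int_1^q(W-M)\,db\le\zeta\int_1^qbW\,db+5tn\sigma^2+t\,\Big|\int_1^qW\,db\Big| .
\]
Divide by $|q-1|\ge2\eta/3$. The two choices of $q$ give
\[
W_+-M_+\le\zeta(1+\eta)W_++\Delta+tW_+,\qquad
\frac{\zeta W_-}{1+\eta}\le W_--M_-+\Delta+tW_- .
\]
These are the claimed inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $H$ be a fixed projection of rank at most $(1-\nu)n$. Anderson's inequality and the chi-squared lower tail give
\[
\P\big(\norm{(I-H)Y}^2\le\theta\nu n\sigma^2\big)\le(e\theta)^{\nu n/2},\qquad 0<\theta<1/e.
\]
Choose $\theta=\theta(\gamma,\nu)$ so that the sum of these bounds over the $2^p$ models is at most $e^{-n}$. Off the corresponding event, $W_\pm\ge\theta\nu n\sigma^2$. Also $M_\pm=0$ by assumption. Apply Theorem~\ref{thm:fixed} with $x=3\log n$.
\end{proof}

\subsection{Gaussian designs}

\begin{proof}[Proof of Theorem~\ref{thm:cv}]
Let $m=n(1-1/K)$. By Condition 2 there are grid points $\lambda$ with $\lambda/\lambda_m^*\to1$. By Lemma~\ref{lem:strong}(iii), they satisfy $\max_k\tau^2_{k,\lambda}(m-D_*)/\sigma^2\to1$. By Lemma~\ref{lem:cv}, some fold complement then satisfies the hypothesis of Lemma~\ref{lem:strong}(i) at $\lcv$. Therefore $\lcv/\lambda_m^*\to1$.

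Lemma~\ref{lem:strong}(ii), applied along arbitrary sequences of folds, shows that every summand in \eqref{eq:fold} is $\sigma^2(1+o(1))$, uniformly in $k$. This proves (a).

On the full sample, $\lcv/\lambda_n^*$ has the same limit as $\lambda_m^*/\lambda_n^*$. That limit is $\rho$, and $0<\rho\le\mu^{-1/2}\le\sqrt2$. So (b) follows from Lemma~\ref{lem:strong}(ii).

If $K\to\infty$, then $\rho=1$, and (c) follows from (b) and Lemma~\ref{lem:strong}(iii). We have $d>0$ because $D_*\ge s_*\alpha_*^2/\kappa$.

For (d), take $\lambda=\lcv$. We have $\norm{(I-H_\lambda)Y}^2=\norm{r_\lambda}^2(1-\norm{H_\lambda u_\lambda}^2)$, and eventually
\[
\norm{H_\lambda u_\lambda}^2\ge\frac{\norm{\X_{\S(\lambda)}^\top u_\lambda}^2}{\norm\X^2}\ge\frac{\alpha_\lambda^2|\S(\lambda)|}{5\kappa p}\ge\frac{a^2s_*}{10\kappa p}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sure}]
Since $nL_\lambda=\norm{\epsilon-r_\lambda}^2$,
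\[
\hat R_\lambda(\sigma^2)-L_\lambda=\sigma^2-\frac{\norm\epsilon^2}n+\frac2n\Big(\ip\epsilon{r_\lambda}-\sigma^2(n-\df(\lambda))\Big).
\]
Apply Lemma~\ref{lem:stein} with $x=\sqrt n$, and use $\norm{r_\lambda}^2\le2\norm\epsilon^2+2nL_\lambda$. The right side is then $o(\sigma^2+L_\lambda)$, uniformly on $\Lambda$. Also $|\hat R_\lambda(\hat\sigma^2)-\hat R_\lambda(\sigma^2)|\le|\hat\sigma^2-\sigma^2|=o(\sigma^2)$. This proves the first claim. The second follows because $\min_\Lambda L_\lambda\le L_{\lcv}=O(\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rcv}]
Condition on the selection sample, and put $\nu=(1-\pi)n-|\hat\S|$. If $\nu\ge1$, Gaussian regression theory shows that $\hat\sigma^2_\pi$ is distributed as $(\sigma^2+\omega)\chi^2_\nu/\nu$, where
\begin{equation}\label{eq:omega}
\omega=\min_{\mathrm{supp}(\beta)\subseteq\hat\S}\norm{\Sigma^{1/2}(\beta-\bs)}^2,\qquad
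\kappa^{-1}\sum_{j\notin\hat\S}\beta_{*j}^2\le\omega\le\kappa\sum_{j\notin\hat\S}\beta_{*j}^2 .
\end{equation}

\emph{Part (a).} Take $m=\pi n$ and a constant $A$ with $A^2>10\kappa\gamma/\varrho$. If $\alpha_\lambda>A$, then $|\S(\lambda)|\le s_*/2$ by \eqref{eq:apriori}, so at least $s_*/2$ true variables are omitted. If $\alpha_\lambda\le A$, Lemma~\ref{lem:path}(ii) gives $R(\tau,\alpha)\le m+o(n)$ and
\[
|\S_*\setminus\S(\lambda)|\ge\sum_{j\in\S_*}(1-|z_{\lambda,j}|)=\sum_{j\in\S_*}\E(1-|\hat z_j|)+o(n).
\]
We show that the last sum is at least $cn$, uniformly over such $(\tau,\alpha)$.

Let $\hat b=\bs/\tau+\Sigma^{-1/2}\hat h$, so that $\hat z\in\partial\norm{\hat b}_1$. Let $J=\{j\in\S_*:\hat b_j\beta_{*j}\le0\}$. Replacing $\hat z_j$ by $\sign(\beta_{*j})$ for $j\in J$ produces an element of $\partial\norm\bs_1$. By Minkowski's inequality,
\[
\sqrt{D_*}\le\sqrt{D(\alpha)}\le\sqrt R+2A\sqrt{\kappa\,\E|J|} .
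\]
Since $d>\pi$, it follows that $\E|J|\ge cn$. For $j\in J$ we have $|\hat b_j|\le|(\Sigma^{-1/2}\hat h)_j|$, so $\E\sum_{j\in J}\hat b_j^2\le\kappa R\le Cn$. Hence, for a large constant $L$,
\begin{equation}\label{eq:nearzero}
\sum_{j\in\S_*}\P(|\hat b_j|\le L)\ge\E|J|-Cn/L^2\ge cn .
\end{equation}

It remains to pass from small coefficients to zero coefficients. The vector $\hat b$ minimizes $\frac12b^\top\Sigma b-y^\top b+\alpha\norm b_1$, where $y=\Sigma\bs/\tau+\Sigma^{1/2}g$ has covariance $\Sigma$. Fix $j$. Let $q(x)$ be the minimum of this objective subject to $b_j=x$, with the term $\alpha|x|$ removed. Then $q$ is convex, and $q(x)-\Sigma_{jj}x^2/2$ is concave because it is a minimum of affine functions. So $q'$ exists and is $\kappa$-Lipschitz. Also $-q'(\hat b_j)=\alpha\hat z_j$.

Put $T_j=-q'(0)$. Then $|T_j|\le A+\kappa|\hat b_j|$. If $|T_j|\le a/2$, then $\hat b_j=0$ and $|\hat z_j|\le1/2$. The variable $T_j$ equals $y_j$ minus a function of $y_{-j}$. Given $y_{-j}$ it is therefore Gaussian, with variance in $[1/\kappa,\kappa]$.

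For each $\delta>0$ there is $C_\delta$ such that every Gaussian variable $T$ with variance in this range satisfies
\[
\P(|T|\le A+\kappa L)\le\delta+C_\delta\,\P(|T|\le a/2).
\]
Indeed, the left side is below $\delta$ when the mean is large, and the probability on the right is bounded below when it is not. Apply this conditionally to each $T_j$, sum over $\S_*$, and take $\delta$ small. By \eqref{eq:nearzero}, $\sum_{j\in\S_*}\P(|\hat z_j|\le1/2)\ge cn$, as required.

So at least $cn$ true variables are omitted at every $\lambda$. By Condition 4, for a small fixed $x>0$, at least half of them have $\beta_{*j}^2>x\norm\bs^2/s_*$. Then \eqref{eq:omega} gives $\omega\ge c\,\snr\,\sigma^2$. Finally, $\P(\chi^2_\nu/\nu\le\delta)\le\sqrt{e\delta}$ for every $\nu\ge1$, and $\hat\sigma^2_\pi=\infty$ if $\nu\le0$. This proves (a).

\emph{Part (b).} The selection sample, viewed as a sample of size $\pi n$, satisfies the assumptions of Theorem~\ref{thm:cv} with $d/\pi$ in place of $d$. The proof of that theorem shows that Lemma~\ref{lem:strong}(ii) applies at its cross-validated penalty. Hence $\nu\ge\pi n-|\hat\S|\ge cn$ and $\omega=O(\sigma^2)$, which proves boundedness.

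Now let $\Sigma=I$ and fix an integer $L\ge1$. An omitted true variable has $|h_{\lambda,j}|=|\beta_{*j}|/\tau$. By Condition 4, only $o(n)$ true variables have $|\beta_{*j}|\le2L\tau$. Therefore
\[
\omega/\tau^2\le o(n)+4\sum_j(|h_{\lambda,j}|-L)_+^2 .
\]
In the sequence model $|\hat h_j|\le|g_j|+A$, where $A$ bounds $\alpha_\lambda$. Apply Lemma~\ref{lem:path}(ii) to $f(h)=(\sum_j(|h_j|-L)_+^2)^{1/2}$. It bounds the last sum by $p\,\E(|Z|+A-L)_+^2+o(n)$. Letting $L\to\infty$ gives $\omega=o(\sigma^2)$, which proves consistency.

\emph{Part (c).} Theorem~\ref{thm:cv}(c), applied to the selection sample, gives $|\hat\S|/(\pi n)\to d/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The scalar problem.} Let $\bar F(t,\alpha)=\gamma\,\E\,\mathsf f(\Theta/t,\alpha)$, and allow $t=\infty$. Averaging \eqref{eq:soft} gives
\begin{equation}\label{eq:softavg}
\bar R-\bar F=\frac\alpha2\,\partial_\alpha\bar R+\bar B,\qquad
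\bar B(t,\alpha)=\gamma\,\E\Big[\frac\Theta t\Big(\frac\Theta t+Z\Big)\one\Big\{\Big|\frac\Theta t+Z\Big|\le\alpha\Big\}\Big].
\end{equation}
Here $\bar B>0$ for finite $t$. The function $\bar R$ is nonincreasing in $t$, because $\partial_\theta\mathsf r=2\theta(1-\mathsf f)$.

For finite $t$, $\bar R$ is unimodal in $\alpha$. This is known \cite{MMB}, and we include a short proof. We have $\partial_\alpha\bar R=2e^{-\alpha^2/2}\partial_\alpha(e^{\alpha^2/2}\bar F)$ and
\[
e^{\alpha^2/2}\bar F(t,\alpha)=\gamma\,\E\sum_{\pm}\int_{\pm\Theta/t}^\infty e^{-\alpha x}\varphi(x)\,dx .
\]
The right side is strictly convex in $\alpha$, has negative slope at $0$, and tends to infinity. So $\partial_\alpha\bar R$ changes sign exactly once, from negative to positive. The point $\alpha(t)\in(0,\infty)$ where it does so is continuous in $t$. Moreover,
\[
\min_\alpha\bar R(t,\alpha)<\lim_{\alpha\to\infty}\bar R(t,\alpha)=\gamma\E\Theta^2/t^2 .
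\]
The continuous function $\sigma^2/t^2+\min_\alpha\bar R(t,\alpha)$ thus decreases strictly from $\infty$ to $0$. This gives the existence and uniqueness of $(t_\circ,\alpha_\circ)$. By \eqref{eq:softavg},
\begin{equation}\label{eq:limit}
t_\circ^2\big(\mu-\bar F(t_\circ,\alpha_\circ)\big)=\sigma^2+t_\circ^2\bar B(t_\circ,\alpha_\circ)=\sigma^2+B(\sigma).
\end{equation}
Put $\ell_\circ=\alpha_\circ t_\circ(\mu-\bar F(t_\circ,\alpha_\circ))>0$.

\emph{Limits along the path.} Consider any sequence of training sets with $m/n\to\mu$, and any sequence of penalties. Suppose that $(\sqrt n\tau_\lambda,\alpha_\lambda)\to(t,\alpha)\in[\sigma,\infty]\times[a,\infty)$ along a subsequence. The functions $\mathsf r$ and $\mathsf f$ are continuous, and bounded for bounded $\alpha$. So \eqref{eq:SE} gives
\begin{equation}\label{eq:scalarSE}
\mu-\sigma^2/t^2=\bar R(t,\alpha),\qquad \norm{r_\lambda}/(n\tau_\lambda)\to\mu-\bar F(t,\alpha).
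\end{equation}
The first equation implies $t\ge t_\circ$, with equality if and only if $\alpha=\alpha_\circ$. We deduce two claims.

\emph{Claim 1: if $\limsup\sqrt n\tau_\lambda\le t_\circ$, then $\ell/\sqrt n\to\ell_\circ$.} Suppose $\alpha_\lambda\to\infty$ along a subsequence. Then $|\S(\lambda)|=o(n)$ by \eqref{eq:apriori}. The empirical distributions of $n\beta_{*j}^2$ are uniformly integrable, so the omitted coefficients alone give
\[
\liminf m\tau_\lambda^2\ge\sigma^2+\gamma\E\Theta^2>\mu t_\circ^2 ,
\]
a contradiction. So $\alpha_\lambda$ is bounded. By \eqref{eq:scalarSE}, the only limit point of $(\sqrt n\tau_\lambda,\alpha_\lambda)$ is $(t_\circ,\alpha_\circ)$. The claim follows from $\ell=\alpha_\lambda\norm{r_\lambda}$.

\emph{Claim 2: if $\ell/\sqrt n\to\ell_\circ$, then $(\sqrt n\tau_\lambda,\alpha_\lambda)\to(t_\circ,\alpha_\circ)$.} We first show that the path passes through $\alpha_\circ$. Almost surely $Y$ is not in the span of $m-1$ columns. We can therefore choose $\lambda'$ so small that $|\S(\lambda')|=m$ and $\norm{r_{\lambda'}}\le\sigma$. By \eqref{eq:apriori}, $\alpha_{\lambda'}$ is bounded. By \eqref{eq:scalarSE}, any limit point $(t,\alpha)$ of $(\sqrt n\tau_{\lambda'},\alpha_{\lambda'})$ has $\bar F=\mu$ and $\bar R=\mu-\sigma^2/t^2$.

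If $t=\infty$, then \eqref{eq:softavg} gives $\partial_\alpha\bar R=0$. But this derivative is $4\gamma(\alpha\P(Z>\alpha)-\varphi(\alpha))<0$. So $t$ is finite, and \eqref{eq:softavg} gives $\partial_\alpha\bar R(t,\alpha)<0$. This rules out $\alpha=\alpha_\circ$, which would force $t=t_\circ$. If $\alpha>\alpha_\circ$, unimodality would give
\[
\bar R(t,\alpha)<\bar R(t,\alpha_\circ)\le\bar R(t_\circ,\alpha_\circ)=\mu-\sigma^2/t_\circ^2\le\mu-\sigma^2/t^2,
\]
again a contradiction. Hence $\alpha_{\lambda'}<\alpha_\circ$ eventually.

The map $\lambda\mapsto\alpha_\lambda$ is continuous and unbounded, so some $\lambda''$ has $\alpha_{\lambda''}=\alpha_\circ$. By \eqref{eq:scalarSE}, $m\lambda''/(2\sqrt n)\to\ell_\circ$, and so $\lambda/\lambda''\to1$. The residual norm $\norm{r_\lambda}$ is nondecreasing in $\lambda$. So is $\alpha_\lambda$, because the derivative of $\norm{\Pi(bY)}^2$ in $b$ is $2bW\ge0$, as in \eqref{eq:scale}. The product of these two functions is $m\lambda/2$. Therefore $\alpha_\lambda/\alpha_{\lambda''}$ lies between $1$ and $\lambda/\lambda''$, and so $\alpha_\lambda\to\alpha_\circ$. Claim 2 now follows from \eqref{eq:scalarSE}.

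\emph{Cross-validation.} Choose grid points with $\ell/\sqrt n\to\ell_\circ$ on the fold complements. Claim 2, Lemma~\ref{lem:cv} and Claim 1, used in that order, give $m\lcv/(2\sqrt n)\to\ell_\circ$. By Claim 2 and Lemma~\ref{lem:path}(iii), each summand of \eqref{eq:fold} equals $(1+o(1))\tau_\lambda\norm{r_\lambda}$ at $\lambda=\lcv$, uniformly over folds. By \eqref{eq:scalarSE}, this converges to the value in \eqref{eq:limit}. When $\mu=1$, the same argument applies to the full sample.

\emph{Small noise.} As $\sigma\downarrow0$, $t_\circ$ decreases to some $t_0\ge0$. For fixed $\alpha$, $\mathsf r(\theta,\alpha)$ increases to $1+\alpha^2$ as $|\theta|\to\infty$. Also $\mathsf r(\theta,\alpha)\ge\min(\theta^2,\alpha^2)/2$, as one sees on the event that $U-\theta$ and $\theta$ have opposite signs. So if $t_0=0$, the bound $\bar R(t_\circ,\alpha_\circ)\le\mu$ and Fatou's lemma show that $\alpha_\circ$ stays bounded and that $d_\Theta\le\mu$.

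If $d_\Theta>\mu$, we must therefore have $t_0>0$, and $B(\sigma)\to t_0^2\bar B(t_0,\alpha(t_0))>0$.

If $d_\Theta<\mu$, then $\min_\alpha\bar R(t,\alpha)\le d_\Theta$ gives $t_\circ^2\le\sigma^2/(\mu-d_\Theta)$. So $t_0=0$ and $\alpha_\circ$ is bounded. For bounded $\alpha$, the last term of \eqref{eq:soft} is uniformly bounded, vanishes at $\theta=0$, and tends to zero as $|\theta|\to\infty$. Dominated convergence gives $\bar B(t_\circ,\alpha_\circ)\to0$, and hence $B(\sigma)/\sigma^2\to0$.
\end{proof}

\end{document}
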